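# Consistent Estimation of a Conditional Distribution Given the Infinite Past: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of Linton and Sancetta (2009) asserts that, under continuity and bracketing conditions, a kernel estimator of the distribution of $X_0$ given $X_{-1},X_{-2},\ldots$ is uniformly consistent whenever the number of observations it averages diverges. We show that the theorem is false as stated, both almost surely and in probability. Under a precise form of those conditions, we prove from one exponential inequality that it holds in probability at almost every fixed history, and almost surely there if the number of observations averaged outgrows $\log n$. At the observed history we obtain uniform strong consistency for a suitable bandwidth that depends on the law of the process.

## 1 Introduction

The law of the next value of a stationary ergodic series can be learned from a growing segment of its past. Ornstein (1978) showed this for discrete data, and Algoet (1992) and Morvai et al. (1996) treated general state spaces. Morvai et al. (1997) obtained weak consistency with far smaller demands on the data. Györfi et al. (1998) described limits on what ergodicity alone can deliver. For kernel estimators with infinite dimensional regressors, see Laïb and Louani (2010) under ergodicity, and Hong and Linton (2016) under mixing or near epoch dependence.

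The work nearest to this note is Linton and Sancetta (2009), henceforth LS; our references are to its manuscript version. Their estimator averages the observations whose own past resembles a given history, with remote lags discounted geometrically. Their proof fixes the history and enumerates these matches by stopping times. It then separates a martingale term from a bias term, and splits the bias again in order to use a shift argument and a lemma on shrinking neighbourhoods.

Two steps of that proof fail. A strong law is applied to a sum whose terms change with the sample size. At the end, the fixed history is replaced by the observed one, which depends on the sample. We give a counterexample to the theorem for each step. **The theorem therefore cannot be proved at its stated strength, and what we prove is a corrected version.**

Our Theorem 1 concerns a fixed history, as the argument of LS does. It needs no stopping times, no bias decomposition and no martingale limit theorem. Theorem 2 recovers the almost sure conclusion of LS at the observed history for a suitably slow bandwidth. For Euclidean data and almost every scaling of a bandwidth that decays at most polynomially, Theorem 3 gives a sufficient condition on the observed number of matches.

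The tools are not new. The exponential supermartingale goes back to Hoeffding (1963), Azuma (1967) and Freedman (1975). Delattre and Gaïffas (2011) bound the error of a finite dimensional kernel estimator in terms of the random number of local observations, without mixing, and Lemma 1 below is an elementary bound of that kind. That strong consistency requires a growth rate for the number of neighbours is known for independent data (Devroye, 1982). Theorem 2 uses the iterated limit described by Morvai et al. (1997, Section II), and Theorem 3 uses a covering argument of the usual type (e.g. Masry, 1996).

## 2 The Estimator

Let $(X_t)_{t\in\mathbb Z}$ be stationary with values in a separable metric space $(\mathcal X,d)$. The space carries a partial order for which the sets $\{y:y\le x\}$ are Borel. Write $U_t=(X_{t-1},X_{t-2},\ldots)$ for the history at time $t$ and $\mu$ for its law. Let $Q_u$ be a regular conditional law of $X_0$ given $U_0=u$, and put $Q_uf=\int f\,dQ_u$. For $\lambda\in(0,1)$ and a base point $o\in\mathcal X$, define

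$$
d_\lambda(u,v)=\sum_{j\ge1}\lambda^jd(u_j,v_j),\qquad R(u)=\sum_{j\ge1}\lambda^jd(u_j,o).
$$

LS treat $d_\lambda$ as a metric on all of $\mathcal X^\infty$, which requires $d$ to be bounded. We assume throughout only that $\mathbb E\,d(X_0,o)^a<\infty$ for some $a\in(0,1]$. Then $\mathbb E R(U_0)^a<\infty$, and we take histories in the separable metric space $(\{R<\infty\},d_\lambda)$. Its closed balls are denoted $B(u,r)$.

The sample is $X_{-n},\ldots,X_{-1}$. For a history $u$, a nonrandom bandwidth $h=h_n$ and $1\le s<n$, let

$$
D_s(u)=\sum_{j=1}^{n-s}\lambda^jd(u_j,X_{-s-j}),\qquad w_s(u)=1\{D_s(u)\le h\},\qquad N_n(u)=\sum_{s=1}^{n-1}w_s(u).
$$

We call $s$ a *match* when $w_s(u)=1$. The uniform kernel estimator is

$$
\hat Q_uf=\frac1{N_n(u)}\sum_{s=1}^{n-1}w_s(u)f(X_{-s}),
$$

with $\hat Q_uf=f(o)$ if there is no match. Its error is

$$
\Delta_n(u)=\|\hat Q_u-Q_u\|,\qquad\text{where }\ \|\nu\|=\sup_{x\in\mathcal X}|\nu\{y:y\le x\}|.
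$$

Outer probability is understood if this supremum is not measurable.

## 3 Main Results

The conditions are numbered as in LS.

**Condition 1** *The stationary sequence $(X_t)$ is ergodic.*

The next condition combines their continuity and bracketing assumptions. It makes explicit that continuity applies to the ends of the brackets, as the last step of their proof requires. Section 4.1 discusses this reading.

**Condition 2** *For $\mu$-almost every $u$ and every $\varepsilon>0$, there are finitely many pairs of Borel functions $0\le f\le g\le1$ with $Q_u(g-f)\le\varepsilon$, such that each indicator $1\{\cdot\le x\}$ lies between the ends of some pair. For each pair, $v\mapsto Q_vf$ and $v\mapsto Q_vg$ are continuous at $u$ once a $\mu$-null set of $v$ is discarded.*

**Condition 3** *For $\mu$-almost every $u$, $h_n\to0$ and $N_n(u)\to\infty$ in probability (a.s.).*

The claim of LS is that these conditions give $\Delta_n(U_0)\to0$ in probability (a.s.). The following is what holds at a fixed history. Ergodicity is not needed, and the bandwidth may depend on $u$.

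**Theorem 1** *Suppose that Condition 2 holds and $h_n\to0$. For $\mu$-almost every $u$:*

*(a) if $N_n(u)\to\infty$ in probability, as in Condition 3, then $\Delta_n(u)\to0$ in probability;*

*(b) $\Delta_n(u)\to0$ a.s. on the event $\{N_n(u)/\log n\to\infty\}$.*

LS verify Condition 3, in their Lemma 1, by showing that some sufficiently slow bandwidth satisfies it. The existence statement obtained by combining that lemma with their theorem is correct.

**Theorem 2** *Under Conditions 1 and 2, there is a nonrandom sequence $h_n\to0$, depending on the law of the process, for which Condition 3 holds a.s. and $\Delta_n(U_0)\to0$ a.s.*

For Euclidean data there is a criterion in terms of the observable count $N_n(U_0)$.

**Theorem 3** *Let $\mathcal X=\mathbb R^q$, with $d$ induced by a norm, and suppose that Condition 2 holds. Let $b_n\to0$ with $\log(1/b_n)=O(\log n)$. For Lebesgue-almost every $\theta>0$, the bandwidth $h_n=\theta b_n$ gives $\Delta_n(U_0)\to0$ a.s. on the event $\{N_n(U_0)/\log^2n\to\infty\}$.*

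The exceptional values of $\theta$ are almost surely avoided by drawing $\theta$ once from a density, independently of the data.

## 4 Discussion

### 4.1 Remarks on Condition 2

On $\mathbb R^q$ with the coordinatewise order, Condition 2 says exactly that the conditional distribution function is almost surely continuous in the supremum norm: $\|Q_v-Q_u\|\to0$ as $v\to u$ outside a null set.

The condition implies this continuity by bracketing. For the converse, cut each axis at finitely many points, so that the open intervals between cuts have marginal $Q_u$-probability at most $\varepsilon/q$. Count $\pm\infty$ as cuts. If $t_i\le x_i<t_i'$ are consecutive cuts on axis $i$, then

$$
\{y:y_i\le t_i\ \forall i\}\subset\{y:y\le x\}\subset\{y:y_i<t_i'\ \forall i\}.
$$

The outer sets differ by $Q_u$-probability at most $\varepsilon$. Each is empty, a lower orthant, or an increasing union of lower orthants. Hence its probabilities under $Q_v$ and $Q_u$ differ by at most $\|Q_v-Q_u\|$.

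It would not be enough to assume almost sure continuity for each $x$ separately. The stationary rotation $X_t=X_{t-1}+\alpha \bmod 1$, with $\alpha$ irrational, has that property. Yet $Q_{U_0}$ is a unit mass at a point absent from the sample, so $\Delta_n(U_0)\ge1/2$ a.s. for every bandwidth.

### 4.2 Remarks on Condition 3

In both examples below, $d$ is bounded and the conditional distribution function does not depend on the past. They therefore do not rest on our reading of the continuity assumption.

**Proposition 1** *Let the $X_t$ be independent and uniform on $\{0,\ldots,9\}$, with the usual metric and order, and let $\lambda=1/20$. There is a sequence $h_n\downarrow0$ for which Conditions 1 and 2 hold and Condition 3 holds a.s., but*

$$
\limsup_n\Delta_n(U_0)\ge1/6\quad\text{a.s.}
$$

*The same is true of $\Delta_n(u)$ for $\mu$-almost every $u$.*

Thus the almost sure claim of LS fails for independent data, and Theorem 1(b) needs some growth rate.

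**Proposition 2** *There are a partially ordered, totally bounded metric space, a process and a bandwidth for which, with $\lambda=1/10$, Conditions 1 and 2 hold and Condition 3 holds a.s., but $\Delta_n(U_0)$ does not tend to zero in probability. Moreover, $N_n(U_0)\ge\sqrt n$ for all large $n$ a.s., and likewise for $N_n(u)$ at $\mu$-almost every $u$.*

Thus the claim in probability also fails, even with many matches.

## 5 Concluding Remarks

At a fixed history, the past of an observation determines whether it is averaged, and consistency reduces to one supermartingale bound. At the observed history this is no longer so, and Condition 3 does not suffice.

We have not determined whether $\log n$ is the best rate in Theorem 1(b). The metric in Proposition 2 is not Euclidean, and we leave open whether Conditions 1–3 give $\Delta_n(U_0)\to0$ in probability on $\mathbb R^q$ with its usual metric.

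## A Appendix: Proof of Main Results

We first record the effect of truncation. With $m=n-s$, the triangle inequality gives

$$
0\le d_\lambda(u,U_{-s})-D_s(u)\le\sum_{j>m}\lambda^jd(u_j,o)+\lambda^mR(U_{-n}).\tag{1}
$$

Let $L_n(u,\delta)$ be the least $m\ge0$ for which the right side is at most $\delta$. The difference in (1) then exceeds $\delta$ for at most $L_n(u,\delta)$ values of $s$.

By stationarity, the law of $L_n(u,\delta)$ does not depend on $n$. By the Markov inequality and Borel–Cantelli, $R(U_{-n})\le n^{2/a}$ for all large $n$ a.s. On that event $L_n(u,\delta)=O(\log n)$ for every $u$ and $\delta$.

**Lemma 1** *Fix a history $u$, a Borel function $f:\mathcal X\to[0,1]$, $p\in[0,1]$ and $\varepsilon\in(0,1]$. Suppose that $h\le\delta$ and that $|Q_vf-p|\le\varepsilon$ for $\mu$-almost every $v\in B(u,2\delta)$. Then, for $t>0$,*

$$
\Pr\left(|\hat Q_uf-p|>3\varepsilon,\ \ \varepsilon^2N_n(u)\ge L_n(u,\delta)+t\right)\le2e^{-t}.
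$$

**Proof.** Put $Z_s=f(X_{-s})-p$ and $w_s'=w_s(u)1\{U_{-s}\in B(u,2\delta)\}$. The weight $w_s'$ is a function of $U_{-s}$. By (1), it differs from $w_s(u)$ for at most $L_n(u,\delta)$ values of $s$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, on $\{w_s'=1\}$ we have

$$
\mathbb E\left(e^{\pm\varepsilon Z_s}\mid U_{-s}\right)\le1+2\varepsilon^2\le e^{2\varepsilon^2}.
$$

Conditioning successively on $U_{-1},U_{-2},\ldots,U_{-(n-1)}$ gives

$$
\mathbb E\,e^{M_\pm}\le1,\qquad\text{where }\ M_\pm=\sum_sw_s'\,(\pm\varepsilon Z_s-2\varepsilon^2).
$$

On the event in the lemma, one choice of sign gives $\sum_sw_s(u)(\pm\varepsilon Z_s-2\varepsilon^2)>\varepsilon^2N_n(u)\ge L_n(u,\delta)+t$. Each summand is at most one, so $M_\pm>t$ for that sign. The Markov inequality finishes the proof. ∎

**Proof. [Theorem 1]** Fix $u$ as in Condition 2 and $\varepsilon\in(0,1]$. Let $\mathcal E_u$ be the finite set of bracket ends, and choose $\delta_u>0$ so that

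$$
|Q_vf-Q_uf|\le\varepsilon\quad\text{for all }f\in\mathcal E_u\text{ and almost every }v\in B(u,4\delta_u).\tag{2}
$$

By bracketing, every probability measure $\nu$ satisfies

$$
\|\nu-Q_u\|\le\varepsilon+\max_{f\in\mathcal E_u}|\nu f-Q_uf|.\tag{3}
$$

Once $h_n\le\delta_u$, Lemma 1 with $p=Q_uf$ therefore gives

$$
\Pr\left(\Delta_n(u)>4\varepsilon,\ \ \varepsilon^2N_n(u)\ge L_n(u,\delta_u)+t\right)\le2\,(\#\mathcal E_u)\,e^{-t}.
$$

For (a), the second event has probability tending to one for each fixed $t$. Let $n\to\infty$ and then $t\to\infty$. For (b), take $t=2\log n$, and use Borel–Cantelli and $L_n=O(\log n)$. In both cases let $\varepsilon\to0$ along a sequence. ∎

The next two proofs share a reduction to countably many functions. For each $\varepsilon\in\{1,1/2,1/3,\ldots\}$, separability gives countably many centres $c$, each satisfying (2) and (3), whose balls $B(c,\delta_c)$ cover almost all histories. Applying (3) to $\hat Q_{U_0}$ and to $Q_{U_0}$ yields

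$$
\Delta_n(U_0)\le3\varepsilon+\max_{f\in\mathcal E_c}|\hat Q_{U_0}f-Q_cf|\quad\text{a.s. on }\{U_0\in B(c,\delta_c)\}.\tag{4}
$$

From now on, $U'$ denotes a history with law $\mu$ that is independent of the process. By Fubini's theorem, an almost sure statement about $U'$ holds a.s. at $\mu$-almost every fixed $u$.

**Proof. [Theorem 2]** First keep the bandwidth fixed at some $r>0$ with $(\mu\times\mu)\{d_\lambda=r\}=0$. This excludes only countably many $r$. We claim that, for Borel $f:\mathcal X\to[0,1]$ and $V\in\{U_0,U'\}$,

$$
\frac1n\sum_{s<n}w_s(V)f(X_{-s})\to\int_{B(V,r)}Q_vf\,\mu(dv)\quad\text{a.s.}\tag{5}
$$

By the ergodic theorem, a.s. $n^{-1}\sum_{s<n}1\{U_{-s}\in B\}f(X_{-s})\to\int_BQ_vf\,\mu(dv)$ for all balls $B$ with rational radius and centre in a fixed countable dense set. For $0<\eta<r$, choose two such balls with

$$
B(V,r-\eta)\subset B^-\subset B(V,r),\qquad B(V,r+\eta)\subset B^+\subset B(V,r+2\eta).
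$$

By (1), $1\{U_{-s}\in B^-\}\le w_s(V)\le1\{U_{-s}\in B^+\}$ for all but $O(\log n)$ values of $s$. The sphere of radius $r$ about $V$ is a.s. $\mu$-null, so letting $\eta\to0$ proves (5).

By separability, $\mu(B(V,r))>0$ a.s. Hence $N_n(V)/n$ has a positive limit, and $\hat Q_{U_0}f$ converges a.s. to the $\mu$-average $A_rf$ of $Q_vf$ over $B(U_0,r)$.

Now take admissible radii $r_k\downarrow0$, and list all bracket ends occurring in (4) as $f_1,f_2,\ldots$. Choose $n_1<n_2<\cdots$ so that, with probability at least $1-2^{-k}$, the bandwidth $r_k$ gives

$$
N_n(U')\ge\sqrt n\quad\text{and}\quad\max_{i\le k}|\hat Q_{U_0}f_i-A_{r_k}f_i|\le1/k\qquad\text{for all }n\ge n_k.
$$

Set $h_n=r_k$ for $n_k\le n<n_{k+1}$. Almost surely the display holds for all large $k$, which gives Condition 3. If $U_0\in B(c,\delta_c)$ and $r_k\le\delta_c$, then (2) gives $|A_{r_k}f-Q_cf|\le\varepsilon$ for $f\in\mathcal E_c$. So (4) gives $\limsup_n\Delta_n(U_0)\le4\varepsilon$ a.s. for each $\varepsilon$. ∎

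**Proof. [Theorem 3]** Take $o=0$ and $\eta_n=b_nn^{-3}$. For a given sample path, the set of $\theta$ such that $|D_s(U_0)-\theta b_n|\le\eta_n$ for some $s<n$ has Lebesgue measure at most $2n^{-2}$. Also $|D_s(u)-D_s(U_0)|\le d_\lambda(u,U_0)$. By Borel–Cantelli and Fubini, for almost every $\theta$ the following holds a.s. for all large $n$: every $u\in B(U_0,\eta_n)$ has the same matches as $U_0$. Fix such a $\theta$.

Let $J_n=\lceil2\log\eta_n/\log\lambda\rceil=O(\log n)$. Take a minimal $(1-\lambda)\eta_n/2$-net of the ball of radius $n$ in $\mathbb R^q$. Let $S_n$ consist of the histories whose first $J_n$ entries lie in this net and whose other entries vanish. Then $\log\#S_n=O(\log^2n)$.

Almost surely $|X_{-j}|\le j^{2/a}$ for all large $j$. Hence, for large $n$,

$$
\max_{j\le J_n}|X_{-j}|\le n,\qquad\sum_{j>J_n}\lambda^j|X_{-j}|\le\tfrac12\lambda^{J_n/2}\le\tfrac12\eta_n,
$$

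and so some $u^{(n)}\in S_n$ lies in $B(U_0,\eta_n)$.

Fix $\varepsilon$, $c$ and $f\in\mathcal E_c$ as in (4). By (2), Lemma 1 applies for large $n$ to every $u\in S_n\cap B(c,2\delta_c)$, with $p=Q_cf$, $\delta=\delta_c$ and $t=\log(n^2\#S_n)$. By a union bound and Borel–Cantelli, a.s. none of the corresponding events occurs for large $n$.

If $U_0\in B(c,\delta_c)$, then $u^{(n)}$ is eventually among these histories, and $L_n(u^{(n)},\delta_c)\le L_n(U_0,\delta_c/2)=O(\log n)$. If also $N_n(U_0)/\log^2n\to\infty$, it follows that $|\hat Q_{U_0}f-Q_cf|\le3\varepsilon$ for large $n$. Now (4) gives $\limsup_n\Delta_n(U_0)\le6\varepsilon$. ∎

For Proposition 1 we use Theorem 2 of Arratia et al. (1989) in the following form. Let $(I_\alpha)$ be finitely many indicators, with each $I_\alpha$ independent of the family indexed outside a set $\mathcal N_\alpha\ni\alpha$. The total variation distance between $(I_\alpha)$ and independent Poisson variables with the same means is at most

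$$
4\sum_\alpha\Big(\sum_{\beta\in\mathcal N_\alpha}\mathbb EI_\alpha\,\mathbb EI_\beta+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb EI_\alpha I_\beta\Big).\tag{6}
$$

We also use Lévy's extension of the Borel–Cantelli lemma. For a filtration $(\mathcal G_j)$ and events $E_j\in\mathcal G_j$, almost surely infinitely many $E_j$ occur if and only if $\sum_j\Pr(E_j\mid\mathcal G_{j-1})=\infty$.

**Proof. [Proposition 1]** Conditions 1 and 2 are immediate. Let $n_1=4$, and for $j\ge2$ put

$$
k=k_j=j^2,\qquad m_j=\lceil2\cdot10^{k}\log j\rceil,\qquad n_j=n_{j-1}+m_j+k.
$$

Set $h_n=\lambda^{k}/2$ for $n_j\le n<n_{j+1}$. Since $9\sum_{i>k}\lambda^i<h_n<\lambda^k$, a match means exact agreement at the first $\min(k,n-s)$ lags.

Let $V$ be either $U_0$ or $U'$. Let $\mathcal G_j$ be generated by $U'$ and $X_{-1},\ldots,X_{-n_j}$. Among the matches of $V$ with $n_{j-1}<s\le n_j-k$, let $A_j$ count those with $X_{-s}\le4$ and $B_j$ the others. These counts are $\mathcal G_j$-measurable and are the same for all $n\in[n_j,n_{j+1})$. The word $(V_1,\ldots,V_k)$ is $\mathcal G_{j-1}$-measurable, and the digits examined for these $s$ are independent of $\mathcal G_{j-1}$.

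The word has a period of at most $k/2$ with probability at most $k10^{-k/2}$, so a.s. it has none for large $j$. In that case two distinct positions at most $k$ apart both match with conditional probability at most $10^{-3k/2}$. Apply (6) to the indicators summed in $A_j$ and $B_j$, with positions at most $k$ apart as neighbours. Given $\mathcal G_{j-1}$, the law of $(A_j,B_j)$ is then within $O(k10^{-k/2}\log j)$ of that of two independent Poisson variables with mean $\log j$.

Consequently, a.s. and for each fixed $K$,

$$
\Pr(A_j+B_j\le K\mid\mathcal G_{j-1})=O(j^{-2}\log^Kj),\qquad\Pr(A_j=0,\ B_j\ge\log j\mid\mathcal G_{j-1})\sim\frac1{2j}.
$$

By Lévy's lemma, $N_n(V)\to\infty$ a.s., which gives Condition 3. By the same lemma, a.s. $A_j=0$ and $B_j\ge\log j$ for infinitely many $j$.

It remains to count the other matches at $n=n_j$. For either choice of $V$, a given $s$ agrees at the first $m$ lags with probability $10^{-m}$, because each successive equality $X_{-s-i}=V_i$ involves a new digit. So a match with $s\le n_{j-1}$ has probability at most $n_{j-1}10^{-k}$. A match with $\frac12\log j<n_j-s<k$ has probability $O(j^{-(\log10)/2})$. Both bounds are summable in $j$. Hence a.s. there are eventually at most $\frac12\log j$ other matches.

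It follows that $\hat Q_V\{0,\ldots,4\}\le1/3$ for infinitely many $n$, whereas the true probability is $1/2$. ∎

**Proof. [Proposition 2]** Let $(W_t)$ be independent and uniform on $[0,1]$. Give $\mathcal X=[0,1]^{\mathbb N}$ the lexicographic order, and let $X_t=(W_t,W_{t-1},\ldots)$. This process is stationary and ergodic. Write $x(i)$ for the coordinates of $x$ and $\sigma$ for the shift. Then $Q_u\{y\le x\}=x(1)$. The brackets with ends $\{y(1)<i/m\}$ and $\{y(1)\le(i+1)/m\}$, $0\le i<m$, verify Condition 2, since their probabilities do not depend on $u$.

We construct a metric $d=\sum_{k\ge1}10^{-k}d_k$. Each $d_k$ comes from a finite Borel partition $\pi_k$ and a closed symmetric set $\Gamma_k\subset\mathcal X^2$. We set $d_k(x,y)=0$ if $x$ and $y$ share a cell. Otherwise $d_k(x,y)=2$ if the product of their cells meets $\Gamma_k$, and $d_k(x,y)=1$ if it does not. Each $d_k$ is a pseudometric, because its values on distinct cells lie in $\{1,2\}$.

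The mesh of $\pi_k$ will be at most $1/k$ in a fixed metric for the product topology. Then $d$ is a totally bounded metric with the usual Borel sets.

Suppose that $d_1,\ldots,d_{k-1}$ have been chosen. Write $u\sim_kv$ if $d_i(u_j,v_j)=0$ for all $i<k$ and $j\le k$. This equivalence relation has finitely many classes. For $V\in\{U_0,U'\}$, call $s$ *eligible* if $U_{-s}\sim_kV$ and $W_{-s}>1/2$. By the ergodic theorem, eligible indices a.s. have positive frequency. Choose $n_k>n_{k-1}$ so that, with probability at least $1-2^{-k}$,

$$
\text{for both }V\text{ and all }n\ge n_k,\text{ at least }\sqrt n\text{ indices }s<n\text{ are eligible.}\tag{7}
$$

Let $\Gamma_k$ consist of the pairs $(x,\sigma^sx)$ and $(\sigma^sx,x)$ with $1\le s<n_k$ and $x(s)\le1/2$. It is closed in the product topology. The uniform variables involved are a.s. distinct. So, for $s<n_k$, a.s. $V_1\ne X_{-s-1}$, and the pair $(V_1,X_{-s-1})$ lies in $\Gamma_k$ exactly when $V=U_0$ and $W_{-s}\le1/2$. Because $\Gamma_k$ is closed, we can take $\pi_k$ so fine that, with probability at least $1-2^{-k}$, for both $V$ and all $s<n_k$,

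$$
d_k(V_1,X_{-s-1})=\begin{cases}2&\text{if }V=U_0\text{ and }W_{-s}\le1/2,\\1&\text{otherwise.}\end{cases}\tag{8}
$$

This completes the construction. Almost surely, (7) and (8) hold for all large $k$.

With $\lambda=1/10$ we have $d_\lambda(u,v)=\sum_{i,j}10^{-i-j}d_i(u_j,v_j)$. If $u\sim_kv$, only terms with $i\ge k$ or $j>k$ remain. Bounding $d_i$ by 2 in all of them except $(i,j)=(k,1)$ gives

$$
d_\lambda(u,v)\le10^{-k-1}\left(d_k(u_1,v_1)+\tfrac{38}{81}+\tfrac{20}{81}\right)<10^{-k-1}\left(d_k(u_1,v_1)+0.8\right).\tag{9}
$$

Set $h_{n_k}=1.8\cdot10^{-k-1}$, and $h_n=3\cdot10^{-k-1}$ for $n_k<n<n_{k+1}$. By (8) and (9), for large $k$ and $n_k\le n<n_{k+1}$ every eligible $s<n$ is a match. So a.s. $N_n(V)\ge\sqrt n$ eventually, for both $V$, and Condition 3 holds.

At $n=n_k$, however, (8) shows that every $s<n$ with $W_{-s}\le1/2$ has $D_s(U_0)\ge2\cdot10^{-k-1}>h_n$, and so is not a match. Let $x=(1/2,1,1,\ldots)$, so that $\{y\le x\}=\{y(1)\le1/2\}$. Almost surely, $\hat Q_{U_0}\{y\le x\}=0$ at $n=n_k$ for all large $k$, whereas the true probability is $1/2$. ∎

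## References

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability* 20, 901–941.

Arratia, R., L. Goldstein and L. Gordon (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17, 9–25.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.

Delattre, S. and S. Gaïffas (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications* 121, 2899–2924.

Devroye, L. (1982). Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61, 467–481.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Györfi, L., G. Morvai and S. Yakowitz (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Transactions on Information Theory* 44, 886–892.

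Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Hong, S. Y. and O. Linton (2016). Asymptotic properties of a Nadaraya–Watson type estimator for regression functions of infinite order. arXiv:1604.06380.

Laïb, N. and D. Louani (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. *Journal of Multivariate Analysis* 101, 2266–2281.

Linton, O. and A. Sancetta (2009). Consistent estimation of a general nonparametric regression function in time series. *Journal of Econometrics* 152, 70–78.

Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. *Journal of Time Series Analysis* 17, 571–599.

Morvai, G., S. Yakowitz and P. Algoet (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Transactions on Information Theory* 43, 483–498.

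Morvai, G., S. Yakowitz and L. Györfi (1996). Nonparametric inference for ergodic, stationary time series. *Annals of Statistics* 24, 370–379.

Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel Journal of Mathematics* 30, 292–296.
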